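# On inferring sparse single-tree languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mäkinen showed that linear single-tree languages are inferable from positive samples if the terminating productions have distinct single letters as their right hand sides. We allow arbitrary right hand sides and unboundedly many terminating productions, and determine how fast their number may grow. Let $g$ be computable and nondecreasing, and suppose that at most $g(n)$ terminating productions take part in deriving the words of length at most $n$. The linear single-tree languages obeying this restriction are inferable from positive samples if and only if $\liminf g(n)/n=0$. Polynomial time and data suffice, for example, when $g(n)=\lfloor n^{0.99}\rfloor$. For $r$-ultralinear single-tree languages with $r$ fixed, the condition $\liminf g(n)/\log n=0$ is sufficient. It is also necessary if $r\ge5$ and the alphabet has at least two letters.

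*Keywords:* single-tree grammar, ultralinear grammar, grammatical inference, identification in the limit, characteristic sample.

## 1 Introduction

Call a production of a context-free grammar *terminating* if its right hand side is a terminal word, and *continuing* otherwise. The *single-tree grammars* (STG's) of Greibach, Shi, and Simonson [5] are the grammars with at most one continuing production for each nonterminal. A grammar is *$r$-ultralinear* if none of its sentential forms has more than $r$ nonterminals, and *linear* if this holds for $r=1$. Mäkinen [8] showed that the languages of linear STG's are inferable from positive samples, provided that the right hand sides of the terminating productions are distinct single letters.

We replace this proviso by a computable nondecreasing bound $g(n)$ on the number of terminating productions used by the words of length at most $n$. Section 2 shows that the linear case is inferable exactly when $\liminf g(n)/n=0$. For $g$ computable in polynomial time, it also determines exactly when polynomial time and data suffice. Section 3 treats $r$-ultralinear STG's for fixed $r$. They are inferable when $\liminf g(n)/\log n=0$, and this condition is exact for $r\ge5$ over two or more letters. The exact condition for $r=2,3,4$ remains open.

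The terminal alphabet $\Sigma$ is finite and fixed. Grammars have no useless symbols and generate nonempty languages. We write $\lambda$ for the empty word, $|w|$ for the length of $w$, and $|G|$ for the total number of symbols in the productions of $G$. We let $\mathbb N=\{0,1,\dots\}$.

*Inferable* means identifiable in the limit from positive samples [4]. A finite set $T\subseteq L$ is a *characteristic sample* of $L$ for an algorithm if the conjecture is correct whenever the words received belong to $L$ and include $T$. Following de la Higuera [6], we speak of *polynomial time and data* when two conditions hold. Conjectures are computed in time polynomial in the total length of the samples, and for each grammar $G$ in the class, $L(G)$ has a characteristic sample of total length polynomial in $|G|$.

A finite set $T\subseteq L$ is a *tell-tale* of $L$ if no language $L'$ in the class satisfies $T\subseteq L'\subsetneq L$. Every member of an inferable class has a tell-tale [1]. A characteristic sample for an algorithm inferring the class must be a tell-tale, since the algorithm would otherwise fail on $L'$.

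## 2 The inference algorithm

Linear STG's generate $a^*$ and all nonempty finite languages, so by Gold's theorem [4] some restriction is needed. Mäkinen's restriction leaves at most $|\Sigma|$ terminating productions.

The strongest earlier result that we know of in this direction is due to Shinohara [11]. It states that, for each $k$, the languages of context-sensitive grammars with at most $k$ productions are inferable. In an STG, a nonterminal other than the start symbol $S$ can be removed by substitution if it has no terminating production. Hence Shinohara's theorem covers all $\lambda$-free STG's with a bounded number of terminating productions. It rests on Wright's finite elasticity [13] and gives no bounds on time or data. Polynomial bounds are known for deterministic linear grammars when negative samples are also available [7].

Our restriction is the following. The *level* of a production is the length of a shortest terminal word having a derivation that uses it. Throughout, $g:\mathbb N\to\mathbb N$ is computable and nondecreasing. An STG is *$g$-sparse* if, for every $n$, at most $g(n)$ terminating productions have level at most $n$. Let $\mathcal L_r(g)$ be the class of languages generated by $g$-sparse $r$-ultralinear STG's.

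Mäkinen's class is contained in $\mathcal L_1(g)$ for the constant function $g=|\Sigma|$. If $g$ is unbounded, choose $n_1<n_2<\cdots$ with $g(n_i)\ge i$. The languages $\{a^{n_1},\dots,a^{n_i}\}$ form an infinite ascending chain in $\mathcal L_1(g)$. This class therefore lacks finite elasticity, and it lies in none of Shinohara's classes.

We use a standard device, which goes back to Angluin [2]. A finite set $T\subseteq L$ is a *test set* of $L$ if every language in the class that contains $T$ contains $L$. Suppose that a procedure, given a finite set $Q$, either fails or returns a grammar $G_Q$ of the class. Suppose further that, for every $L$ in the class and every nonempty finite $Q\subseteq L$,

1. a returned grammar satisfies $Q\subseteq L(G_Q)\subseteq L$, and
2. the procedure does not fail if $Q$ contains a certain test set $T$ of $L$.

The learner keeps the last returned grammar as long as it generates all the samples, and otherwise calls the procedure on the current sample set $Q$. After a failure it conjectures the finite language $Q$. Once $T\subseteq Q$, the conjecture is a returned grammar generating $T$. By (1) and the definition of a test set, it generates exactly $L$ and never changes again. Thus the class is inferable, and $T$ is a characteristic sample.

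Consider now a linear STG $G$. Its continuing productions lead from $S$ along a single path of nonterminals, which either ends or enters a cycle. For a terminating production $\pi$, let $L_\pi$ be the set of words having a derivation that ends with $\pi$. If there is no cycle producing terminal symbols, each $L_\pi$ is a single word. Otherwise, let $A$ be the first nonterminal on the cycle, with $S\Rightarrow^*uAy$ and, in one turn, $A\Rightarrow^+vAx$. Each $L_\pi$ is then a single word or a *paired loop* [9], that is, a set $\{uv^iwx^iy\mid i\ge0\}$. Only $w$ depends on $\pi$. Thus

$$L(G)=F\cup\{uv^iwx^iy\mid w\in W,\ i\ge0\},\qquad vx\ne\lambda,$$

for finite sets $F$ and $W$, where $W$ is empty in the first case. The words in $F$ and the words $uvwxy$ have length at most $2|G|$. We call the shortest word of $L_\pi$ the *seed* of $\pi$. Its length is the level of $\pi$.

Conversely, for $W\ne\emptyset$, such a language is generated by the linear STG

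$$S\to uAy,\qquad S\to z\ \ (z\in F),\qquad A\to vAx,\qquad A\to w\ \ (w\in W).\tag{$*$}$$

Its seeds are the words of $F$ and of $uWy$.

The sample sizes are governed by the functions

$$\tau(\ell)=\min\{n\mid n\ge \ell\,(g(n)+1)\},\qquad \sigma(\ell)=\tau(\tau(4\ell))\qquad(\ell\ge1),$$

where $\min\emptyset=\infty$. The function $\tau$ is nondecreasing, and $\tau(\ell)\ge\ell$. It is finite everywhere if and only if $\liminf g(n)/n=0$. We assume this until the analysis of Algorithm 1 is complete.

We first show that a paired loop lies in a $g$-sparse linear STG's language as soon as its short words do. We need a theorem of Saarela [10, Theorem 4.3]: if $m,n\ge1$, the words $u_j,v_j$ are nonempty, and

$$s_0u_1^is_1\cdots u_m^is_m=t_0v_1^it_1\cdots v_n^it_n$$

holds for $m+n$ values of $i$, then it holds for all $i$.

Let $f(t)=u'v'^{\,t}w'x'^{\,t}y'$ with $v'x'\ne\lambda$, and put $\ell=|f(1)|$. Let $G$ be a $g$-sparse linear STG that generates every $f(t)$ of length at most $\sigma(\ell)$.

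Suppose that some $L_\pi$ contains four of the words $f(t)$. Then $L_\pi$ is a paired loop. The pairs $(t,i)\in\mathbb N^2$ with $|f(t)|=|uv^iwx^iy|$ form a progression $(t_0+qs,\ i_0+q's)$, $s\ge0$, where

$$q=|vx|/\gcd(|vx|,|v'x'|)$$

does not depend on $\pi$. The equation $f(t_0+qs)=uv^{i_0+q's}wx^{i_0+q's}y$ has at most two nonempty powers on each side, and it holds for four values of $s$. By Saarela's theorem it holds for all $s$. Hence $f(t)\in L_\pi$ exactly for $t=t_0,\,t_0+q,\,t_0+2q,\dots$

Put $n_1=\tau(4\ell)$, $n_2=\tau(n_1)=\sigma(\ell)$, and $N_j=\lfloor n_j/\ell\rfloor$ for $j=1,2$. The words $f(0),\dots,f(N_j)$ have length at most $n_j$. They are therefore in $L(G)$, and they are covered by at most $g(n_j)$ sets $L_\pi$.

Since $N_1\ge4(g(n_1)+1)$, some $L_\pi$ contains four of $f(0),\dots,f(N_1)$. So $q$ is defined and $3q\le N_1$. Next, $n_2\ge n_1(g(n_2)+1)$ gives

$$N_2\ge N_1(g(n_2)+1)\ge3q\,(g(n_2)+1).$$

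Every residue class modulo $q$ thus has more than $3g(n_2)$ members $t\le N_2$. Four of the corresponding words $f(t)$ lie in the same $L_\pi$, and this set contains $f(t)$ for all $t>N_2$ in the class. We have proved the following.

**Lemma 1** *Let $f(t)=u'v'^{\,t}w'x'^{\,t}y'$ with $v'x'\neq\lambda$. If a language in $\mathcal L_1(g)$ contains every $f(t)$ of length at most $\sigma(|f(1)|)$, then it contains every $f(t)$.*

Consequently, for a $g$-sparse linear STG $G$,

$$T(G)=\{z\in L(G)\mid |z|\le\sigma(2|G|)\}$$

is a test set of $L(G)$. Say that $Q$ *confirms* $(u,v,w,x,y)$ if $Q$ contains all the words $uv^twx^ty$ of length at most $\sigma(|uvwxy|)$. The procedure is as follows.

**Algorithm 1 (Sparse)**

**Input:** *A nonempty finite set $Q$ of sample words.*
**Output:** *A $g$-sparse linear STG, or failure.*

**begin**
&emsp;**if** the grammar $S\to z$ $(z\in Q)$ is $g$-sparse **then return** it;
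&emsp;**for** all $(u,v,x,y)$ with $vx\ne\lambda$ and $uvwxy\in Q$ for some $w$ **do begin**
&emsp;&emsp;$U:=\{w\mid Q\text{ confirms }(u,v,w,x,y)\}$;
&emsp;&emsp;$W':=U\setminus\{v^iwx^i\mid w\in U,\ i\ge1\}$;
&emsp;&emsp;$F':=Q\setminus\{uv^iwx^iy\mid w\in W',\ i\ge0\}$;
&emsp;&emsp;**if** $W'\ne\emptyset$ and the grammar $(*)$ built from $F'$ and $W'$ is $g$-sparse
&emsp;&emsp;&emsp;**then return** it;
&emsp;**end**; { for }
&emsp;**fail**;
**end**; { Sparse }

A returned grammar generates $Q$. By Lemma 1, it generates only words of the target language. This is condition (1).

For condition (2), let $G$ be a $g$-sparse linear STG with $T(G)\subseteq Q\subseteq L(G)$. If $L(G)$ is finite, then $Q$ is the set of seeds of $G$, and the first test succeeds. Otherwise, the quadruple $(u,v,x,y)$ of $G$ is among those to be tried, and for it $W\subseteq U$. The paired loops given by $W'$ cover all those given by $U$, so $F'\subseteq F$.

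Take $w'\in W'$. The word $uw'y$ is in $L(G)$, so it belongs to $F$ or equals $uv^iwx^iy$ for some $w\in W$. In the latter case $w'=v^iwx^i$, and the definition of $W'$ forces $i=0$. The seeds of the new grammar are therefore distinct seeds of $G$. Hence the new grammar is $g$-sparse, and the algorithm does not fail.

Let $m$ be the greatest length of a word in $Q$. There are $O(|Q|(m+1)^4)$ quadruples. For each of them, only the words $w$ with $uvwxy\in Q$ need to be tested. If $\sigma(|uvwxy|)\ge2m$, confirmation is impossible, because the paired loop has a word whose length is in $(m,2m]$. So only $g(0),\dots,g(2m)$ are needed, and the algorithm runs in polynomial time if $g(n)$ is computable in time polynomial in $n$. The set $T(G)$ has at most $|G|(\sigma(2|G|)+1)$ words. Its total length is polynomial in $|G|$ if $\tau$ is polynomially bounded.

We turn to lower bounds, and allow $\tau$ to be infinite. By the definition of $\tau$,

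$$g(n)\ge\lfloor n/\ell\rfloor\qquad\text{whenever }n<\tau(\ell).\tag{$**$}$$

Suppose that $\tau(\ell)>\ell$. By $(**)$, the class $\mathcal L_1(g)$ contains $(a^\ell)^+$, generated by $S\to a^\ell S\mid a^\ell$. It also contains $\{a^\ell,a^{2\ell},\dots,a^{N\ell}\}$ whenever $\ell\le N\ell<\tau(\ell)$. So every tell-tale of $(a^\ell)^+$ has a word of length at least $\tau(\ell)$. If $\tau(\ell)=\infty$, there is no tell-tale at all. Moreover, polynomial data is possible only if $\tau$ is polynomially bounded. Together with the analysis of the algorithm, this proves our first theorem.

**Theorem 1** *Let $g$ be computable and nondecreasing.*

*(a) $\mathcal L_1(g)$ is inferable from positive samples if and only if $\liminf g(n)/n=0$. In that case, for every $g$-sparse linear STG $G$, the words of $L(G)$ of length at most $\tau(\tau(8|G|))$ form a characteristic sample.*

*(b) Suppose that $g(n)$ is computable in time polynomial in $n$. Then $\mathcal L_1(g)$ is inferable in polynomial time and data if and only if $\tau$ is bounded by a polynomial.*

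For example, $g(n)=k+\lfloor n^{0.99}\rfloor$ gives polynomial time and data, and for $k=|\Sigma|$ the class contains Mäkinen's. The function $g(n)=\lfloor n/\log_2(n+2)\rfloor$ gives an inferable class that needs exponentially long samples.

The double application of $\tau$ in (a) cannot be avoided. Let $\tau$ be finite everywhere and $\tau(\ell)>4\ell$. Let $d\ge2$ be the largest integer with $2\ell d<\tau(\ell)$. Take the grammar $(*)$ with $u=x=y=\lambda$, $v=a^{2\ell d}$, and

$$W=\{a^{2\ell i}\mid1\le i<d\},\qquad F=\{a^{2\ell dj}\mid j\ge1,\ 2\ell dj<\tau(\ell d)\}.$$

It is $g$-sparse, because $(**)$ gives $g(2\ell i)\ge2i$ for $i\le d$, and $g(2\ell dj)\ge\max(2d,2j)\ge d+j$ for the words in $F$. Its language is a proper subset of $(a^{2\ell})^+$ containing all words of $(a^{2\ell})^+$ shorter than $\tau(\ell d)$. Also $3\ell d\ge2\ell(d+1)\ge\tau(\ell)$. Every tell-tale of $(a^{2\ell})^+$ therefore has a word of length at least $\tau(\lceil\tau(\ell)/3\rceil)$. For a constant $g=k\ge4$, the bound in (a) is $8(k+1)^2|G|$, and it is optimal up to a constant factor.

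The sample proposed in [8] consists of the words derived in fewer than $n^2$ steps, where $n$ is the number of nonterminals. It need not be a tell-tale, even under the restriction made there. For $S\to Ab$, $A\to abA\mid a$ it is $\{ab,abab\}$, which is the whole language of $S\to Ab$, $A\to aBa\mid a$, $B\to b$. Our proof does not depend on that sample.

## 3 On ultralinear single-tree grammars

Fix $r\ge1$, and let $G$ be an $r$-ultralinear STG. Form the tree whose root is labelled $S$ and in which the children of a node labelled $A$ are the nonterminal occurrences in the continuing production of $A$. Pairwise incomparable nodes occur together in a sentential form. Hence the tree has at most $r$ maximal branches, which we number from left to right.

If a label $A$ repeats on a branch, then $A\Rightarrow^+vAx$ with terminal words $v$ and $x$, since otherwise iteration would create arbitrarily many nonterminals. So, from the first node whose label repeats, the branch runs through a cycle forever without forking. We call the pair $(v,x)$ produced by one turn the *loop* of the branch, and $|vx|\le|G|$ its *length*.

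A derivation of a terminal word leaves each branch $\nu$ by exactly one terminating production $\pi$. We call $(\nu,\pi)$ an *exit*. The derivation tree is determined by its exits and by the numbers $i_\nu$ of complete turns on the cycles. Fixing the exits, we obtain a *pattern*

$$P(i)=w_0v_1^{i_1}w_1x_1^{i_1}w_2\cdots v_r^{i_r}w_{2r-1}x_r^{i_r}w_{2r},\qquad i\in\mathbb N^r.$$

Here $(v_\nu,x_\nu)$ is the loop of branch $\nu$ if the derivation reaches a cycle on that branch, and $(\lambda,\lambda)$ in all other cases. The language $L(G)$ is the union of the ranges of finitely many patterns. The *base* $P(0)$ has length at most $r|G|$, since its derivation uses no production twice on one branch.

We need to compare two such unions. Let $K$ and $K'$ be finite unions of ranges of patterns. Call them *$(B,C)$-bounded*, where $B\ge2$ and $C\ge1$, if the following conditions hold.

- Within each of the two unions, the $\nu$th pair of every pattern is either $(\lambda,\lambda)$ or a pair depending only on $\nu$.
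- All these pairs have length at most $B$.
- All bases have length at most $C$.

We shall bound the length of a shortest word in $K\setminus K'$. It is essential that the bound be linear in $C$ and independent of the number of patterns.

Let $\Phi$ be a finite set of homogeneous integer linear forms. A subset of $\mathbb N^d$ has *type* $(\Phi,M,D)$ if it is a Boolean combination of conditions on the coordinates modulo $M$ and of conditions $\varphi(e)\le\delta$, where $\varphi\in\Phi$ and $\delta$ is an integer with $|\delta|\le D$. Boolean operations preserve the type.

*Equality of words.* View $P(i)$ as a sequence of blocks, each a constant $w_j$ or a power. Every block boundary has a position $\gamma+\varphi(i)$, where $0\le\gamma\le C$ and the $\nu$th coefficient of $\varphi$ is $0$, $|v_\nu|$ or $|v_\nu x_\nu|$. At most $3^r$ forms in $i$ arise from $K$, and at most $3^r$ forms in a second vector $i'$ arise from $K'$. Let $\Phi$ consist of all differences of two of these forms. Let $M\le B^{4r}$ be the product of the lengths of the nonempty words $v_\nu,x_\nu$ of the two unions, and put $D=2C+M+1$. We claim that, for patterns $P$ of $K$ and $P'$ of $K'$, the set $\{(i,i')\mid P(i)=P'(i')\}$ has type $(\Phi,M,D)$.

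Take two points $(i,i')$ that satisfy the same conditions of this type. The signed distance between any two boundaries is then the same modulo $M$ at both points. Moreover, it either has the same value at both points, or has the same sign and absolute value greater than $C+M$ at both.

Two words are equal if and only if their lengths are equal and any two overlapping blocks agree on their overlap. The length of an overlap is the minimum of four of the distances above. Its offset within a block is the maximum of $0$ and one such distance. If a block is a constant, then the offset in it and the length of the overlap are at most $C$, so they are the same at both points. If a block is a power, then the offset in it matters only modulo $M$. If both blocks are powers, then both have period $M$, so only the first $M$ letters of the overlap matter. Hence $P(i)=P'(i')$ holds at both points or at neither, and the claim follows.

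*Projection.* We use Cooper's method of quantifier elimination [3] and keep track of the constants. Let $X\subseteq\mathbb N^{d+1}$ have type $(\Phi,M,D)$ with $D\ge1$, and write its points as $(e,t)$. Add the form $t$ to $\Phi$ and the condition $t\ge0$ to the description of $X$. Let $\Phi$ now have $h$ forms, and let $\beta\ge2$ bound $M$ and the absolute values of all coefficients.

If $t$ is least with $(e,t)\in X$, then $(e,t-M)$ violates the description. So some condition $\alpha t+\psi(e)\le\delta$ with $\alpha\ne0$ has different truth values at these two points. It follows that $\alpha t+\psi(e)=\delta'$ for some $\delta'$ with $|\delta'|\le D+\beta M$. Thus $e$ is in the projection of $X$ if and only if, for one of the finitely many choices of the form and of $\delta'$, the number $t=(\delta'-\psi(e))/\alpha$ is an integer satisfying the description.

Substitute this value of $t$, and multiply the inequalities by $|\alpha|$. We obtain at most $h^2$ forms, with coefficients at most $2\beta^2$ and constants at most $2\beta D+\beta^3\le\beta^4D$ in absolute value. The integrality of $t$ and its residue modulo $M$ depend only on $e$ modulo $M\prod|\alpha|\le\beta^{h+1}$, where the product is over the forms with $\alpha\ne0$. The new forms and the new modulus depend only on $\Phi$ and $M$.

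*A short word in the difference.* Fix a pattern $P$ of $K$, and eliminate $i'$ by $r$ projections. All patterns $P'$ give sets of one common type, so $\{i\mid P(i)\notin K'\}$ has that type too. Add a variable $n$ and the condition $n=|P(i)|$, and eliminate $i$ by $r$ further projections.

The initial number of forms and the number of projections are bounded in terms of $r$ alone. Hence the set of lengths of the words $P(i)\notin K'$ has a type $(\Phi',M',D')$ with $M'\le B^{c'}$ and $D'\le B^{c'}C$, where $c'$ is computable from $r$. Above $D'$ this set has period $M'$. If it is nonempty, it therefore has an element at most $D'+M'\le B^{c'+1}C$. This gives the following lemma.

**Lemma 2** *There is an integer $c\ge1$, computable from $r$, with the following property. If $K$ and $K'$ are $(B,C)$-bounded and $K\not\subseteq K'$, then $K\setminus K'$ contains a word of length at most $B^cC$.*

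Assume now that $\liminf g(n)/\log n=0$. For a $g$-sparse $r$-ultralinear STG $G$, define

$$B_0=2r|G|,\qquad R_j=rB_j^{\,c},\qquad B_{j+1}=\min\{n\mid n\ge B_jR_j^{\,rg(n)+1}\}.$$

By the assumption, these numbers exist and are computable. Let $T_r(G)$ be the set of words of $L(G)$ of length at most $B_{r+1}$. We show that it is a test set in $\mathcal L_r(g)$. As in Shinohara's proof [11], we pass to the part of a grammar that the samples actually use.

Let $G'$ be a $g$-sparse $r$-ultralinear STG with $T_r(G)\subseteq L(G')$. It has at most $r$ loops. So, for some $j$ with $0\le j\le r$, no loop of $G'$ has its length in $(B_j,B_{j+1}]$. Put $n=B_{j+1}$.

Call an exit of $G'$ *$m$-active* if it occurs in a derivation of a word of length at most $m$. At most $rg(n)$ exits are $n$-active. The numbers

$$m_s=B_jR_j^{\,s},\qquad 0\le s\le rg(n)+1,$$

are all at most $n$. Hence, for some $s\le rg(n)$, the $m_s$-active exits and the $m_{s+1}$-active exits coincide.

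Take the patterns of $G'$ all of whose exits are $m_s$-active, and replace their loops longer than $B_j$ by $(\lambda,\lambda)$. Let $K'\subseteq L(G')$ be the union of their ranges. A derivation in $G'$ of a word of length at most $m_{s+1}$ uses only $m_s$-active exits. It makes no complete turn on a loop longer than $B_j$, since such a loop is longer than $n$. Therefore $K'$ contains every word of $L(G)$ of length at most $m_{s+1}$.

Let $(\nu,\pi)$ be $m_s$-active. The productions on branch $\nu$ above the first occurrence of the left hand side of $\pi$, together with $\pi$, contain at most $m_s$ terminal symbols. So the bases in $K'$ have length at most $rm_s$, and $L(G)$ and $K'$ are $(B_j,rm_s)$-bounded. If $L(G)\not\subseteq K'$, Lemma 2 gives a word in the difference of length at most $B_j^{\,c}rm_s=m_{s+1}$, which is impossible. Hence $L(G)\subseteq L(G')$, and $T_r(G)$ is a test set.

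It remains to give a procedure satisfying conditions (1) and (2). Call an STG *normal* if every nonterminal other than $S$ has a terminating production. Removing the remaining nonterminals by substitution makes an $r$-ultralinear STG $G$ normal. This preserves the language, the single-tree property, $r$-ultralinearity, and the levels of the terminating productions. Each new right hand side has at most $r|G|$ symbols, so the size grows only polynomially.

Given $Q$ with greatest word length $m$, the *candidates* are the normal $g$-sparse $r$-ultralinear STG's $G'$ such that

- $G'$ has at most $g(m)$ terminating productions, and
- every terminal factor of a right hand side of $G'$ is a factor of a word in $Q$.

A candidate has at most $2g(m)+1$ productions, each with at most $r$ nonterminals on the right. Up to renaming there are thus finitely many candidates, and they can be listed effectively. The procedure returns the first candidate with $T_r(G')\subseteq Q\subseteq L(G')$, and fails if there is none.

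Condition (1) holds because $T_r(G')$ is a test set. For condition (2), let $G$ be a normal $g$-sparse $r$-ultralinear STG for the target language. Each of its productions occurs in a derivation with at most one complete turn of a cycle, and so has level at most $(r+1)|G|\le B_0$. If $T_r(G)\subseteq Q$, then $G$ is therefore a candidate, and it passes the test. Thus $\mathcal L_r(g)$ is inferable.

Suppose in addition that $g$ is bounded by $k$. Then $B_{j+1}\le B_jR_j^{\,rk+1}$, so $B_{r+1}$ is polynomial in $|G|$. As $G$ has at most $k^r$ patterns, $T_r(G)$ can be listed in polynomial time. A candidate is determined by one of boundedly many arrangements of nonterminals and by boundedly many factors of sample words, so there are polynomially many candidates. Polynomial time and data therefore suffice in this case.

We now show that the logarithm is the true threshold for $r\ge5$. Suppose that $g(n)\ge\varepsilon\log n$ for all $n\ge n_0$, where $\varepsilon>0$. Choose $p\ge1$ so that $q=p+1$ satisfies $\log q\ge2/\varepsilon$. Choose $h\ge n_0$ with $(\varepsilon/2)\log h\ge p+5$. For $N\ge0$, let $G_N$ be the following 5-ultralinear STG:

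$$\begin{aligned}
S&\to a^hXY\\
X&\to aUV\mid\lambda\\
U&\to aU\mid\lambda\\
V&\to a^qVb\mid b\mid b^q\mid b^{q^2}\mid\cdots\mid b^{q^N}\\
Y&\to ZJZ\mid\lambda\\
Z&\to bZ\mid\lambda\\
J&\to a^pJb\mid ab\mid a^2b\mid\cdots\mid a^pb.
\end{aligned}$$

Let $G_\infty$ be obtained by replacing the productions of $V$ with $V\to Vb\mid b$. In these grammars no production has level below $h$. For $n\ge h$, the number of terminating productions of level at most $n$ is at most

$$p+5+\log n/\log q\le\varepsilon\log n\le g(n).$$

So all the grammars are $g$-sparse.

The nonempty words derived from $X$ and from $Y$ form the sets

$$\begin{aligned}
X_N&=\{a^sb^t\mid s>q(t-q^j)\ge0\text{ for some }0\le j\le N\},\qquad X_\infty=a^+b^+,\\
Y_0&=\{b^la^sb^t\mid l\ge0,\ 1\le s\le pt\}.
\end{aligned}$$

We have $a^+b\subseteq X_N\subseteq a^+b^+$ and $Y_0=b^*Y_0$. Hence $X_NY_0=X_\infty Y_0$, and all words in this set contain $ba$. It follows that $L(G_N)\subseteq L(G_\infty)$ and

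$$L(G_\infty)\setminus L(G_N)=a^h\bigl(a^+b^+\setminus(X_N\cup Y_0)\bigr).$$

Consider $a^sb^t$ with $s\ge1$ and $1\le t<q^{N+1}$. If $s\le pt$, the word is in $Y_0$. Otherwise, take $j\le N$ with $q^j\le t<q^{j+1}$. Then $q(t-q^j)<qt-t=pt<s$, so the word is in $X_N$. On the other hand, if $t>q^{N+1}$, then $q(t-q^j)\ge pt+1$ for all $j\le N$, so $a^{pt+1}b^t$ is in neither set.

Thus $L(G_N)$ is a proper subset of $L(G_\infty)$ that contains all its words of length at most $q^{N+1}$. Since $N$ is arbitrary, $L(G_\infty)$ has no tell-tale. We have proved our second theorem.

**Theorem 2** *Let $g$ be computable and nondecreasing, and let $r\ge1$ be fixed.*

*(a) If $\liminf g(n)/\log n=0$, then $\mathcal L_r(g)$ is inferable from positive samples. If $g$ is bounded, then polynomial time and data suffice.*

*(b) If $r\ge5$, $|\Sigma|\ge2$, and $\liminf g(n)/\log n>0$, then $\mathcal L_r(g)$ is not inferable from positive samples.*

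The number $r$ has to be fixed. If $g(h)\ge2$, then the grammars $S\to a^hA^N$, $A\to a\mid\lambda$ and the grammar $S\to aS\mid a^h$ are all $g$-sparse. They show that $a^ha^*$ has no tell-tale in $\bigcup_r\mathcal L_r(g)$.

Finally, for every $r$, inferability of $\mathcal L_r(g)$ requires $\liminf g(n)/n^{1/r}=0$. This follows from the thin additive bases of Raikov and Stöhr, see [12]. For $0\le j<r$, let $D_j$ consist of the numbers whose binary digits vanish outside the positions congruent to $j$ modulo $r$. It has at most $2x^{1/r}$ elements up to any $x\ge1$. The grammar

$$S\to a^pA_0\cdots A_{r-1},\qquad A_j\to a^{pd}\quad(d\in D_j,\ d<2^N)$$

generates the first $2^N$ words of $(a^p)^+$. At most $2r(n/p)^{1/r}$ of its terminating productions have level at most $n$, and none has level below $p$. If $\liminf g(n)/n^{1/r}>0$ and $p$ is large enough, these grammars are $g$-sparse for all $N$, and so is $S\to a^pS\mid a^p$. Then $(a^p)^+$ has no tell-tale. For $r=2,3,4$, we leave open where the exact threshold lies between $\log n$ and $n^{1/r}$.
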